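\documentclass[reqno,12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\def\arXiv#1{\href{http://arxiv.org/abs/#1}{arXiv:#1}}
\def\smallsection#1{\smallskip\noindent\textbf{#1}.}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title[Best constants for delay equations]{Best Constants in Trace-Norm Error Bounds for Bilinear and Stochastic Delay Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Becker and Richter bound the output error between two delay systems by the trace distance of their Hankel operators. We determine how far such bounds can be improved for stable systems with zero initial data. For delayed multiplicative noise, with errors measured in $L^p$ in time and in mean square, the best constant is $2$ if $p\ge2$ and $2\nu^{1/p-1/2}$ if $p<2$. Here $\nu$ counts the distinct sums of delays below the time horizon. The impulse response estimate behind the known $L^2$ bound turns out to be false, while the bound itself is true and sharp. For positive delays, deterministic controls and $p\ge2$, we also find the best constant for all higher moments. For bilinear equations on the half-line with $k$ delays and a multiplicative control of energy at most $\lambda/k$, the best constant has order $e^{\lambda/2}(1+\lambda)^{-\min\{1/p,1-1/p\}}$, and it equals $2e^{\lambda/2}$ for $p=1,\infty$.
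\end{abstract}

\maketitle

\section{Introduction}

This article is concerned with the limits of error estimates for reduced models of the bilinear delay equation
\begin{equation}
\label{eq:bild}
\varphi'(t)=A\varphi(t)+\sum_{i=1}^kN_i\varphi(t-\tau_i)v(t)+Bu(t),\qquad y(t)=C\varphi(t),
\end{equation}
on a separable real Hilbert space, and of the stochastic delay differential equation (SDDE)
\begin{equation}
\label{eq:sdde}
dX_t=(AX_t+Bu(t))\,dt+\sum_{i=1}^kN_iX_{t-\tau_i}\,dW^i_t,\qquad Y_t=CX_t,
\end{equation}
on a finite-dimensional space. Here $\tau_i\ge0$, the operators $N_i,B,C$ are bounded, inputs and outputs are finite-dimensional, and $v$ is scalar. The $W^i$ are independent Brownian motions, and controls in \eqref{eq:sdde} are progressively measurable. Unless stated otherwise, states and controls vanish for $t\le0$.

\medskip

\emph{Balanced truncation} can be applied to both equations by using the Gramians of the system without delay,
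\begin{equation}
\label{eq:lyap}
\begin{split}
A\mathscr P+\mathscr PA^*+\sum_iN_i\mathscr PN_i^*+BB^*&=0,\\
A^*\mathscr O+\mathscr OA+\sum_iN_i^*\mathscr ON_i+C^*C&=0.
\end{split}
\end{equation}
This idea goes back to \cite{GDBA} and was analyzed by Becker and Richter \cite{BR}.\footnote{Statements and numbering refer to the arXiv version of \cite{BR}.} Their estimates involve a Hankel operator $H$ whose singular values are the square roots of the eigenvalues of $\mathscr{OP}$. Write $\Delta$ for the difference of a quantity between two systems. For one delay and $\|v\|_{L^2}\le1$, the proof of \cite[Theorem 1]{BR} arrives at
\begin{equation}
\label{eq:old1}
\|\Delta y\|_{L^2}\le4\|\Delta H\|_{\TC}\max\{\|u\|_{L^2},\|v\|_{L^1}\|u\|_{L^\infty}\}.
\end{equation}
For the SDDE, \cite[Theorem 2]{BR} states that
\begin{equation}
\label{eq:old2}
\|\Delta Y\|_{L^2(\Omega\times(0,T))}\le2\|\Delta H\|_{\TC}\|u\|_{L^\infty_\omega L^2_t}.
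\end{equation}
It is deduced from an estimate on the fundamental solution $\Phi$ with zero history \cite[Lemma 6.3]{BR}:
\begin{equation}
\label{eq:old3}
\int_0^\infty\big(\E|\Delta(C\Phi(t)B)|^2\big)^{1/2}dt\le2\|\Delta H\|_{\TC}.
\end{equation}

For linear systems, \eqref{eq:old3} is classical \cite[Theorem 2.1]{GCP}, with equality in dimension one. Becker and Hartmann \cite{BH} extended it to bilinear and stochastic systems without delay, see also \cite{BHRR}. Output bounds for bilinear systems without delay that contain the exponential of the control energy are due to Redmann \cite{R} and to Redmann and Pontes Duff \cite{RP}. Recent work on delay systems addresses the computation of balanced truncations \cite{Re,WSY} and mean-square stability \cite{AT}. We are not aware of earlier lower bounds for the constants in these trace-norm estimates beyond the linear case.

Since $H$ does not depend on the delays, one might expect the same of the best constants. We show that for \eqref{eq:sdde} in mean square this is true precisely when the time exponent is at least $2$. For smaller exponents the best constant depends on the arithmetic of the delays. Moreover, \eqref{eq:old3} fails for every positive delay, whatever constant is put in place of $2$.

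\subsection{Outline of the article}
\begin{itemize}
\item Section \ref{sec:nut} recalls the Hankel operator and two estimates on its kernel.
\item Section \ref{sec:det} treats \eqref{eq:bild}. The lower bounds come from a transport equation.
\item Section \ref{sec:sdde} treats \eqref{eq:sdde} and contains a proof of \eqref{eq:old2} that avoids \eqref{eq:old3}.
\item Section \ref{sec:ex} gives a scalar counterexample to \eqref{eq:old3}. It also shows that the best constants do not decrease if the second system is required to be a balanced truncation of the first.
\end{itemize}

\subsection{Main results}
We call a system \emph{stable} if $A$ generates a $C_0$-semigroup and
\begin{equation}
\label{eq:stable}
\|e^{tA}\|\le Me^{-\omega t}\qquad\text{with}\qquad M^2\sum_i\|N_i\|^2<2\omega.
\end{equation}
This is the hypothesis of \cite{BH,BR}. The delays are fixed throughout. The \emph{best constant} in an inequality is the least $\mathsf K$ for which it holds for all pairs of stable systems, of any dimensions, and all admitted controls. It is $\infty$ if there is no such $\mathsf K$. Both systems are driven by the same controls and Brownian motions.

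\begin{theo}[Bilinear delay systems]
\label{theo:det}
Let $1\le p\le\infty$, $\rho>0$ and $\lambda:=k\rho^2$. For any delays $\tau_1,\dots,\tau_k\ge0$, the best constant in
\[
\|\Delta y\|_{L^p(0,\infty)}\le\mathsf K\,\|\Delta H\|_{\TC}\|u\|_{L^p(0,\infty)},\qquad\|v\|_{L^2(0,\infty)}\le\rho,
\]
satisfies, with absolute implied constants,
\[
\mathsf K\asymp e^{\lambda/2}(1+\lambda)^{-\min\{1/p,\,1-1/p\}}.
\]
Moreover $\mathsf K\le2e^{\lambda/2}$, with equality for $p=1$ and $p=\infty$.
\end{theo}

Thus the right-hand side of \eqref{eq:old1} can be replaced by $2\sqrt e\,\|\Delta H\|_{\TC}\|u\|_{L^2}$. With $k$ delays and $\|v\|_{L^2}\le1$, the best $L^2$ constant has order $e^{k/2}/\sqrt k$. Without delay, the bound $2e^{\lambda/2}$ also follows by combining \cite{BH} with \cite[Lemma 2.3]{RP}. The main points of the theorem are the polynomial gain for $1<p<\infty$ and the matching lower bounds. We prove it in Section \ref{sec:det}.

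\medskip

For the SDDE we need the set of sums of delays below the horizon $T$,
\[
S_T:=\{n_1\tau_1+\dots+n_k\tau_k:\ n_i\in\mathbb N_0\}\cap[0,T),
\]
and the norms $\|Y\|_{p,q}:=\big\|\,t\mapsto\|Y_t\|_{L^q(\Omega)}\big\|_{L^p(0,T)}$.

\begin{theo}[SDDE, mean square]
\label{theo:sdde}
Let $0<T\le\infty$ and $\tau_1,\dots,\tau_k\ge0$. The best constant in
\[
\|\Delta Y\|_{p,2}\le\mathsf K\,\|\Delta H\|_{\TC}\|u\|_{p,2}
\]
is
\[
\mathsf K=\begin{cases}2\,(\#S_T)^{1/p-1/2},&1\le p<2,\\ 2,&2\le p\le\infty.\end{cases}
\]
It is the same if only deterministic controls are admitted.
\end{theo}

Positive delays also make it possible to bound higher moments on a finite horizon. Let $\mathfrak g_q$ be the $L^q$ norm of a standard normal variable.

\begin{theo}[SDDE, higher moments]
\label{theo:mom}
Let $\tau:=\min_i\tau_i>0$, $0<T<\infty$, $2\le p\le\infty$ and $2\le q<\infty$. For deterministic controls, the best constant in
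\[
\|\Delta Y\|_{p,q}\le\mathsf K\,\|\Delta H\|_{\TC}\|u\|_{L^p(0,T)}
\]
is $\mathsf K=2\,\mathfrak g_q^{\lceil T/\tau\rceil-1}$.
\end{theo}

For positive delays, \eqref{eq:old2} is therefore an endpoint estimate in two ways. No constant independent of $T$ exists once the time exponent is lowered or the moment is raised. Both theorems are proved in Section \ref{sec:sdde}, where we also show that rescaled Gramians restore a bound independent of $T$ for $p<2$.

\subsection*{Notation}
We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\TC}$ for the trace norm, and $p'$ for the exponent conjugate to $p$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only. The Poisson weights are $P_d(t):=e^{-t}t^d/d!$ for $t\ge0$, and $P_d(t):=0$ for $t<0$.

\section{The Hankel operator in a nutshell}
\label{sec:nut}

A \emph{word} is a sequence $\iota=(i_1,\dots,i_d)$ in $\{1,\dots,k\}$. It has length $|\iota|=d\ge0$ and total delay $\tau_\iota:=\tau_{i_1}+\dots+\tau_{i_d}$. A \emph{path} is a tuple $x=(\iota,t_0,\dots,t_d)$ with all $t_j>0$, and its \emph{running time} is $\ell(x):=t_0+\dots+t_d$. The set $\mathcal X$ of paths carries Lebesgue measure on each component. We put
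\[
O(x):=e^{t_0A}N_{i_1}e^{t_1A}\cdots N_{i_d}e^{t_dA},\qquad h(x):=CO(x)B.
\]
The product $xx'$ is obtained by concatenating two paths and adding the last time of $x$ to the first time of $x'$. Then $O(xx')=O(x)O(x')$.

Condition \eqref{eq:stable} gives $\int_{\mathcal X}\|O(x)\|^2dx<\infty$. Hence the observability and reachability maps
\[
(\mathcal W\varphi)(x):=CO(x)\varphi,\qquad\mathcal Rf:=\int_{\mathcal X}O(x)Bf(x)\,dx,
\]
which act between the state space and $L^2$ spaces over $\mathcal X$, are Hilbert--Schmidt. The Gramians are $\mathscr O=\mathcal W^*\mathcal W$ and $\mathscr P=\mathcal R\mathcal R^*$. The \emph{Hankel operator} $H:=\mathcal W\mathcal R$ is of trace class and has integral kernel $h(xx')$. Up to the order of the variables, this is the operator of \cite{BH}. When no initial states are admitted, both Hankel operators of \cite{BR} have the same singular values as $H$, because they come from the same Gramians \cite[Section 2 and Proposition 6.2]{BR}.

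The \emph{error system} of a pair has coefficients $\operatorname{diag}(A,\tilde A)$, $\operatorname{diag}(N_i,\tilde N_i)$, $(B,\tilde B)^T$ and $(C,-\tilde C)$. Its output is the output error and its Hankel operator is $\Delta H$. It therefore suffices to prove upper bounds for a single system with $H$ of trace class. For lower bounds we compare a stable system with one whose output is zero.

The following lemma is a version of the kernel estimates in \cite[Lemma 4.2 and (5.11)]{BH}, and we include a short proof. For $|\iota|=d$ let
\[
\mu_\iota(\ell)^2:=\int_{t_0+\dots+t_d=\ell}|h(\iota,t_0,\dots,t_d)|^2\,dt_0\cdots dt_{d-1},\qquad\mu^2:=\sum_\iota\mu_\iota^2,
\]
with no integration if $d=0$. For $0\le j\le d$, let $\nu_{\iota,j}(r)$ be the $L^2$ norm of $h(\iota,\cdot)$ in the remaining variables when $t_j=r$ is fixed.

\begin{lemm}
\label{lemm:trace}
If $H$ is of trace class, then for every $d\ge0$
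\[
\|\mu\|_{L^1}\le2\|H\|_{\TC}\qquad\text{and}\qquad\sum_{|\iota|=d}\sum_{j=0}^d\|\nu_{\iota,j}\|_{L^1}\le2k^{d/2}\|H\|_{\TC}.
\]
\end{lemm}

\begin{proof}
We first note that for nonnegative functions on $(0,\infty)$,
\begin{equation}
\label{eq:elem}
f(s+t)\le\alpha(s)\beta(t)\ \text{ for a.e. }(s,t)\quad\Longrightarrow\quad\|f\|_{L^1}\le2\|\alpha\|_{L^2}\|\beta\|_{L^2}.
\end{equation}
Indeed, for almost every $\delta>0$ we may integrate along $t=s+\delta$. This gives $\frac12\int_\delta^\infty f\le\|\alpha\|_{L^2}\|\beta\|_{L^2}$.

Let $H=\sum_n\sigma_nf_n\otimes e_n$ be a singular value decomposition, and put $a^2:=\sum\sigma_n|f_n|^2$ and $b^2:=\sum\sigma_n|e_n|^2$. Then
\[
|h(xx')|\le a(x)b(x')\ \text{ a.e.},\qquad\|a\|_{L^2}^2=\|b\|_{L^2}^2=\|H\|_{\TC}.
\]
Through the partial sums $t_0,t_0+t_1,\dots$, a path of running time $\ell$ corresponds to a finite subset of $(0,\ell)$ whose points are labelled by letters. Cutting at $s$ identifies paths of running time $s+t$ with pairs of paths of running times $s$ and $t$, and it preserves the measures. Hence $\mu(s+t)\le\alpha(s)\beta(t)$ a.e., where $\alpha$ and $\beta$ are the $L^2$ norms of $a$ and $b$ at fixed running time. Now \eqref{eq:elem} gives the first estimate.

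For the second, write $\iota=\iota'\iota''$ with $|\iota'|=j$. Fix the last variable of $a(\iota',\cdot)$ and the first variable of $b(\iota'',\cdot)$, and take $L^2$ norms in the others. Then \eqref{eq:elem} gives
\[
\|\nu_{\iota,j}\|_{L^1}\le2\|a(\iota',\cdot)\|_{L^2}\|b(\iota'',\cdot)\|_{L^2}.
\]
Let $a_j$ and $b_j$ be the $L^2$ norms of $a$ and $b$ over all paths with words of length $j$. By Cauchy--Schwarz, the sum over $\iota$ is at most $2k^{d/2}a_jb_{d-j}$, and $\sum_ja_jb_{d-j}\le\|H\|_{\TC}$.
\end{proof}

\section{Proof of Theorem \ref{theo:det}}
\label{sec:det}

\subsection{Upper bounds}
Picard iteration expands the output of \eqref{eq:bild} into the pointwise convergent Volterra series $y=\sum_\iota y_\iota$, where
\begin{equation}
\label{eq:volterra}
y_\iota(s_0)=\int_{(0,\infty)^{d+1}}h(\iota,t_0,\dots,t_d)\,v(s_1)\cdots v(s_d)\,u(s_{d+1})\,dt_0\cdots dt_d,
\end{equation}
with $s_1=s_0-t_0$ and $s_{j+1}=s_j-\tau_{i_j}-t_j$ for $j\ge1$. A kernel of order $d$ can be cut in $d+1$ variables, and Lemma \ref{lemm:trace} bounds the sum over all these cuts. The gain in $L^2$ comes from averaging over them.

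\begin{lemm}
\label{lemm:upper}
Let $H$ be of trace class and $\|v\|_{L^2}\le\rho$. Then for $1\le p\le\infty$
\[
\|y\|_{L^p}\le2e^{\lambda/2}\|H\|_{\TC}\|u\|_{L^p},\qquad\|y\|_{L^2}\lesssim\frac{e^{\lambda/2}}{\sqrt{1+\lambda}}\|H\|_{\TC}\|u\|_{L^2}.
\]
\end{lemm}

\begin{proof}
At running time $\ell$ we have $s_{d+1}=s_0-\ell-\tau_\iota$. The times $s_1>\dots>s_d$ are ordered, so the integral of $v(s_1)^2\cdots v(s_d)^2$ is at most $\rho^{2d}/d!$. The Cauchy--Schwarz and Young inequalities give
\begin{equation}
\label{eq:word}
\|y_\iota\|_{L^p}\le\frac{\rho^d}{\sqrt{d!}}\|\mu_\iota\|_{L^1}\|u\|_{L^p}.
\end{equation}
Since $\sum_\iota\rho^{2|\iota|}/|\iota|!=e^\lambda$, we have $\sum_\iota\rho^{|\iota|}\mu_\iota/\sqrt{|\iota|!}\le e^{\lambda/2}\mu$ pointwise. Lemma \ref{lemm:trace} now proves the first estimate, and with it the second for $\lambda\le1$.

Let $\lambda\ge1$, $\|u\|_{L^2}=\|z\|_{L^2}=1$, $|\iota|=d\ge2$ and $1\le j\le d-1$. Put $V(s):=\int_{-\infty}^sv^2$. In the integral $\langle z,y_\iota\rangle$ we fix $t_j=r$ and $s_{j+1}=s$, so that $s_j=s':=s+r+\tau_{i_j}$. Cauchy--Schwarz in the other $d$ variables yields
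\[
|\langle z,y_\iota\rangle|\le\int_0^\infty\nu_{\iota,j}(r)\int_0^\infty|v(s)v(s')|\left(\frac{(\rho^2-V(s'))^{j-1}\,V(s)^{d-j-1}}{(j-1)!\,(d-j-1)!}\right)^{1/2}ds\,dr.
\]
Let $F(w)$ denote the square root with both $V(s)$ and $V(s')$ replaced by $w$. As $V(s)\le V(s')$, the square root is bounded by $F(V(s))$ and also by $F(V(s'))$. Using $2|v(s)v(s')|\le v(s)^2+v(s')^2$, we bound the inner integral by
\[
\int_0^{\rho^2}F(w)\,dw=\frac{\rho^d\,\Gamma(\frac{j+1}2)\Gamma(\frac{d-j+1}2)}{\Gamma(\frac d2+1)\sqrt{\Gamma(j)\Gamma(d-j)}}\lesssim\frac{d^{1/4}\rho^d}{\sqrt{d!}}.
\]
The last step uses $\Gamma(\frac{n+1}2)^2\asymp2^{-n}\sqrt n\,\Gamma(n)$ for $n=j$, $d-j$ and $d+1$.

We average over $j$, sum over $\iota$ and apply Lemma \ref{lemm:trace}. This gives
\[
\sum_{|\iota|=d}\|y_\iota\|_{L^2}\lesssim(1+d)^{-3/4}\,e^{\lambda/2}P_d(\lambda)^{1/2}\,\|H\|_{\TC}.
\]
By \eqref{eq:word}, the same holds for $d=0,1$.

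Finally, let $w_d:=1+(d-\lambda)^2/\lambda$. Then $\sum_dP_d(\lambda)w_d=2$ and $\sum_dw_d^{-1}\lesssim\sqrt\lambda$, while $w_d\ge\lambda/4$ for $d\le\lambda/2$. Using Cauchy--Schwarz and splitting the sum at $\lambda/2$, we obtain
\[
\Big(\sum_d(1+d)^{-3/4}P_d(\lambda)^{1/2}\Big)^2\le2\sum_d\frac{(1+d)^{-3/2}}{w_d}\lesssim\frac1\lambda.\qedhere
\]
\end{proof}

\subsection{A transport equation}
In our example a short pulse travels through an amplifying region, and the control $v$ is matched to the gain that the pulse meets on its way.

Fix $0<\eps\le1$ and $\eta,L>0$. Let $g(t):=(1-t/L)e^{-t}\mathbf 1_{(0,L)}(t)$ and
\[
b:=\eps^{-1}\mathbf 1_{(0,\eps)},\quad v_0(\xi):=\sqrt{2\lambda}\,\sin(\pi(\xi-1))\mathbf 1_{(1,2)}(\xi),\quad c(\xi):=\eta\,g(\eta(\xi-2)).
\]
Then $\|v_0\|_{L^2}^2=\lambda$ and $\|v_0'\|_{L^2}^2=\pi^2\lambda$. On $L^2(0,2+L/\eta)$ consider
\begin{equation}
\label{eq:transport}
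\begin{gathered}
\partial_t\varphi=-\partial_\xi\varphi+v(t)v_0(\xi)\varphi+b(\xi)u(t),\qquad\varphi(t,0)=0,\\
y(t)=\int c(\xi)\varphi(t,\xi)\,d\xi.
\end{gathered}
\end{equation}
This is \eqref{eq:bild} with $k=1$ and no delay. In the equivalent inner product with weight $e^{-2\omega\xi}$ we have $\|e^{tA}\|\le e^{-\omega t}$ and $\|N\|^2=2\lambda$. So the system is stable for $\omega>\lambda$. The operator $H$ does not depend on the inner product, and we compute with the unweighted one.

\begin{lemm}
\label{lemm:transport}
The system \eqref{eq:transport} satisfies
\[
\|H\|_{\TC}\le e^{\lambda/2}\Big(\tfrac12+\sqrt{2\eta/\eps}\Big).
\]
For $u=b$, $v=v_0$ and $1\le p\le\infty$, its output satisfies
\[
\|y\|_{L^p}\ge e^{\lambda-\pi^2\lambda\eps^2/2}\,\|g\|_{L^1}\Big(2+\frac L{\eta\eps}\Big)^{-1/p'}\|u\|_{L^p}.
\]
\end{lemm}

\begin{proof}
The operators $\mathcal W$ and $\mathcal R$ have the nonnegative kernels
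\begin{align*}
w_\xi(x)&=c(\xi+\ell(x))\prod_{j=1}^dv_0(\xi+t_j+\dots+t_d),\\
r_\xi(x)&=b(\xi-\ell(x))\prod_{j=0}^{d-1}v_0(\xi-t_0-\dots-t_j).
\end{align*}
Integrating at fixed running time and summing over $d$ produces exponential series, and we find
\[
\|w_\xi\|_{L^2}^2\le\|c\|_{L^2}^2\exp\int_\xi^\infty v_0^2,\qquad\|r_\xi\|_{L^2}^2\le\|b\|_{L^2}^2\exp\int_0^\xi v_0^2,
\]
\[
0\le\langle r_\xi,r_{\xi'}\rangle\le e^\lambda\int_0^\infty b(\xi-\ell)b(\xi'-\ell)\,d\ell.
\]
Let $\chi$ be multiplication by $\mathbf 1_{(0,2)}$. By the first two bounds, $\mathcal W\chi\mathcal R=\int_0^2w_\xi\otimes r_\xi\,d\xi$ has trace norm at most
\[
2e^{\lambda/2}\|b\|_{L^2}\|c\|_{L^2}\le e^{\lambda/2}\sqrt{2\eta/\eps}.
\]
The third bound concerns the kernel of $\mathcal R\mathcal R^*$. By Schur's test it gives $\|\mathcal R\|\le e^{\lambda/2}$.

For $\xi>2$ only $d=0$ contributes to $w_\xi$. After a translation and a dilation, $\mathcal W(1-\chi)$ is therefore the operator on $L^2(0,\infty)$ with kernel $g(s+t)$. The function $(1-|t|/L)_+$ is the Fourier transform of a probability measure. So this operator is an average of rank-one operators with kernels $e^{-(1+\mathrm i\zeta)(s+t)}$, $\zeta\in\mathbb R$, each of trace norm $\frac12$. Hence $\|\mathcal W(1-\chi)\mathcal R\|_{\TC}\le\frac12e^{\lambda/2}$, which proves the first claim.

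Integration along characteristics gives
\[
y(t)=\int_0^\eps\!\!\int_0^\eps b(s)b(\xi)\,c(t+\xi-s)\exp\langle v_0,v_0(\cdot+\xi-s)\rangle\,d\xi\,ds.
\]
The full inner product appears because the mass is injected before $v$ acts and is observed after it has left the support of $v_0$. For $|\delta|\le\eps$,
\[
\langle v_0,v_0(\cdot+\delta)\rangle=\lambda-\tfrac12\|v_0-v_0(\cdot+\delta)\|_{L^2}^2\ge\lambda-\tfrac12\pi^2\lambda\eps^2.
\]
Thus $\|y\|_{L^1}\ge e^{\lambda-\pi^2\lambda\eps^2/2}\|g\|_{L^1}$. The support of $y$ has length at most $2\eps+L/\eta$, and $\|u\|_{L^p}=\eps^{-1/p'}$. H\"older's inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:det}]
For fixed $v$ the map $u\mapsto y$ is linear. The upper bounds thus follow from Lemma \ref{lemm:upper} and Riesz--Thorin interpolation.

For the lower bounds, first let $k=1$ and $\tau_1=0$. Lemma \ref{lemm:transport} with $L=1$ and $\eps=\eta=(1+\lambda)^{-1/2}$ gives
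\[
\mathsf K\gtrsim e^{\lambda/2}(1+\lambda)^{-1/p'},
\]
as required for $p\le2$. For $p=1$ we take instead $\eta=\eps^2$, and let $\eps\to0$ and $L\to\infty$. This gives $\mathsf K\ge2e^{\lambda/2}$.

For $p\ge2$ we use the adjoint system $(A^*,N^*,C^*,B^*)$, which is stable. Reversing paths shows that its Hankel operator is unitarily equivalent to $H^*$. Let $[0,T_0]$ contain the supports of $u$, $v$ and $y$ in Lemma \ref{lemm:transport}. With the control $v(T_0-\cdot)$, the input-output map of the adjoint system on $(0,T_0)$ is the time reflection of the transpose of the original map. Its norm on $L^p$ is therefore the norm of the original map on $L^{p'}$. This settles $2\le p\le\infty$.

Now let $k$ and the delays be arbitrary. In one of these examples, put $N_i:=N/\sqrt k$ and divide $v$ by $\sqrt k$, so that $\|v\|_{L^2}=\rho$. The Gramians and \eqref{eq:stable} are unchanged, and so is the equation if all delays are zero. For the delays $\tau_i/\Lambda$, the output converges pointwise to the output without delay as $\Lambda\to\infty$, by continuity of the state and Gronwall's inequality. By Fatou's lemma the lower bounds persist in this limit.

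It remains to rescale time. If $\varphi$ solves the equation with delays $\tau_i/\Lambda$, then $\varphi(\cdot/\Lambda)$ solves \eqref{eq:bild} with delays $\tau_i$, coefficients
\begin{equation}
\label{eq:scale}
(A/\Lambda,\ N_i/\sqrt\Lambda,\ B/\Lambda,\ C),
\end{equation}
and controls $u(\cdot/\Lambda)$ and $\Lambda^{-1/2}v(\cdot/\Lambda)$. The new Gramians are $\mathscr P/\Lambda$ and $\Lambda\mathscr O$. Hence stability, $\|H\|_{\TC}$, $\|v\|_{L^2}$ and $\|y\|_{L^p}/\|u\|_{L^p}$ are all preserved.
\end{proof}

\begin{rem}
Finite-dimensional systems give the same lower bounds. In \eqref{eq:transport}, replace $A$ by $(e^{\delta A}-1)/\delta$, acting on step functions of mesh $\delta$, and replace the coefficients $b,v_0,c$ by their cell averages. The new semigroups are Poisson averages of shifts. As $\delta\to0$ they converge strongly, together with their adjoints, and \eqref{eq:stable} holds uniformly for small $\delta$. By dominated convergence, $\mathcal W$ and $\mathcal R$ converge in Hilbert--Schmidt norm and the outputs converge pointwise.
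\end{rem}

\section{Stochastic delay differential equations}
\label{sec:sdde}

\subsection{Decomposition by running time}
An input that follows the path $x$ reaches the output after time $\ell(x)+\tau_\iota$. The left-hand side of \eqref{eq:old3} groups paths by this elapsed time, whereas Lemma \ref{lemm:trace} groups them by $\ell(x)$. We therefore decompose the solution by running time. Terms with the same running time involve the control at different instants, but they turn out to be orthogonal even for random controls.

For $\theta\in S_T$ let $m_\theta^2:=\sum_{\tau_\iota=\theta}\mu_\iota^2$.

\begin{lemm}
\label{lemm:point}
Let $U(t):=\|u(t)\|_{L^2(\Omega)}$ be locally integrable. Then for $0<t<T$
\[
\|Y_t\|_{L^2(\Omega)}\le\int_0^\infty\Big(\sum_{\theta\in S_T}m_\theta(\ell)^2\,U(t-\ell-\theta)^2\Big)^{1/2}d\ell.
\]
\end{lemm}

\begin{proof}
Put $Z_\iota(t,\ell):=0$ for $t\le\ell$. For $0<\ell<t$ define recursively, choosing jointly measurable versions,
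\begin{align*}
Z_\emptyset(t,\ell)&:=e^{\ell A}Bu(t-\ell),\\
Z_{i\iota}(t,\ell)&:=\int_{t-\ell}^te^{(t-s)A}N_i\,Z_\iota(s-\tau_i,\ell-t+s)\,dW^i_s.
\end{align*}
Repeated use of It\^o's isometry gives, for every matrix $G$,
\begin{equation}
\label{eq:iso}
\E|GZ_\iota(t,\ell)|^2=\int_{t_0+\dots+t_d=\ell}\E|GO(\iota,t_0,\dots,t_d)Bu(t-\ell-\tau_\iota)|^2\,dt_0\cdots dt_{d-1}.
\end{equation}

We claim that $\E\,Z_\iota(t,\ell)Z_\kappa(t,\ell)^T=0$ for $\iota\ne\kappa$. If one of the words is empty, this holds because $Z_\emptyset(t,\ell)$ is $\mathcal F_{t-\ell}$-measurable and the stochastic integrals start at $t-\ell$. If the first letters differ, it holds because the Brownian motions are independent. If both words start with $i$, It\^o's isometry reduces the claim to two shorter words at the common argument $(s-\tau_i,\ell-t+s)$. The claim follows by induction. Together with \eqref{eq:iso} it yields, for every $D$,
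\begin{equation}
\label{eq:slice}
\E\Big|\sum_{|\iota|\le D}CZ_\iota(t,\ell)\Big|^2\le\sum_{\theta\in S_T}m_\theta(\ell)^2\,U(t-\ell-\theta)^2.
\end{equation}
Words with $\tau_\iota\ge T$ do not contribute, since $u$ vanishes at negative times.

Let $X^\iota_t:=\int_0^\infty Z_\iota(t,\ell)\,d\ell$. The stochastic Fubini theorem \cite[Theorem 4.33]{DZ} permits the exchange of $d\ell$ and $dW_s$ when the $L^2(\Omega\times(0,t))$ norm of the integrand is integrable in $\ell$. This holds by \eqref{eq:iso} and the assumption on $U$. We obtain
\[
X^\emptyset_t=\int_0^te^{(t-s)A}Bu(s)\,ds,\qquad X^{i\iota}_t=\int_0^te^{(t-s)A}N_iX^\iota_{s-\tau_i}\,dW^i_s.
\]
So the sums $\sum_{|\iota|\le D}X^\iota_t$ are the Picard iterates of \eqref{eq:sdde}, and they converge to $X_t$ in $L^2(\Omega)$. Minkowski's inequality in $\ell$ and \eqref{eq:slice} complete the proof.
\end{proof}

\subsection{Cascades}
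Fix $D\ge0$, rates $\beta_0,\dots,\beta_D>0$ and real coefficients $c=(c_\iota)_{|\iota|\le D}$. We consider the system with one state $x_\iota$ for each word of length at most $D$, given by
\begin{equation}
\label{eq:cascade}
\begin{split}
dx_\emptyset&=\beta_0(u-x_\emptyset)\,dt,\\
dx_{i\iota}&=-\beta_{|\iota|+1}\,x_{i\iota}\,dt+\sqrt{2\beta_{|\iota|+1}}\;x_\iota(t-\tau_i)\,dW^i_t,\qquad Y=\sum_\iota c_\iota x_\iota.
\end{split}
\end{equation}
With one stage and no delay, this is essentially the two-time-scale example that Benner, Damm and Rodriguez Cruz \cite{BDR} use to rule out an error bound by the truncated singular values. Here the fast stages serve to produce delayed copies of the input while adding almost nothing to the trace norm.

The change of coordinates $x_\iota\mapsto\eps^{|\iota|}x_\iota$ multiplies every $N_i$ by $\eps$. It preserves the diagonal matrix $A$, the output and $H$. So \eqref{eq:cascade} has a stable realization, in which the $N_i$ are as small as we wish.

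By the \emph{iterated limit} we mean $\beta_D\to\infty$, then $\beta_{D-1}\to\infty$, and so on down to $\beta_0\to\infty$.

\begin{lemm}
\label{lemm:cascade}
The system \eqref{eq:cascade} satisfies
\begin{equation}
\label{eq:casctrace}
\|H\|_{\TC}\le\frac{|c|}2\sum_{|\iota|\le D}\big(\beta_0/\beta_{|\iota|}\big)^{1/2},
\end{equation}
and the right-hand side tends to $|c|/2$ in the iterated limit. If $u\in C_c(0,\infty)$ is deterministic, then the variables $x_\iota(t)$ are pairwise orthogonal for each $t$. Moreover, for $2\le q<\infty$, in the iterated limit
\[
\|x_\iota(t)\|_{L^q(\Omega)}\longrightarrow\mathfrak g_q^{|\iota|}\,|u(t-\tau_\iota)|.
\]
\end{lemm}

\begin{proof}
The functions $\sqrt{2\beta}e^{-\beta t}$ are unit vectors in $L^2(0,\infty)$. For the coordinate vectors $e_\iota$ it follows that
\[
\|\mathcal R^*e_\iota\|^2=\frac{\beta_0}2,\qquad\|\mathcal We_\iota\|^2=\frac1{2\beta_{|\iota|}}\sum_\kappa c_{\kappa\iota}^2\le\frac{|c|^2}{2\beta_{|\iota|}}.
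\]
Since $H=\sum_\iota\mathcal We_\iota\otimes\mathcal R^*e_\iota$, this proves \eqref{eq:casctrace}. Orthogonality follows by the induction used in Lemma \ref{lemm:point}, because $x_\emptyset$ is deterministic.

Let $t>0$, $\beta:=\beta_{|\iota|+1}$ and $f(s):=x_\iota(s-\tau_i)$. The process $f$ is continuous in $L^q(\Omega)$ and does not depend on $\beta$. For $0<\delta<t$ write
\[
x_{i\iota}(t)=f(t-\delta)\,G_\beta+r_\beta,\qquad G_\beta:=\int_{t-\delta}^t\sqrt{2\beta}\,e^{-\beta(t-s)}\,dW^i_s.
\]
The Gaussian variable $G_\beta$ is independent of $f(t-\delta)$, and its variance tends to $1$. By the Burkholder--Davis--Gundy and Minkowski inequalities,
\[
\limsup_{\beta\to\infty}\|r_\beta\|_{L^q}\le C_q\|f(t)-f(t-\delta)\|_{L^q}.
\]
Letting $\delta\to0$, we find $\lim_{\beta\to\infty}\|x_{i\iota}(t)\|_{L^q}=\mathfrak g_q\|x_\iota(t-\tau_i)\|_{L^q}$. We iterate this, and finally use that $x_\emptyset\to u$ pointwise as $\beta_0\to\infty$.
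\end{proof}

\subsection{The best constants}
We prove Theorem \ref{theo:sdde} in a form that allows rescaled Gramians. Such rescalings are used for other purposes in \cite{R,RP}. For $\gamma\ge1$, let $H_\gamma$ be the Hankel operator formed with $\gamma N_i$ in place of $N_i$. Let $d(\theta)$ be the least length of a word with total delay $\theta$.

\begin{prop}
\label{prop:gamma}
Let $\gamma\ge1$ and $0<T\le\infty$. Consider pairs of systems that remain stable when $N_i$ is replaced by $\gamma N_i$. The best constant in $\|\Delta Y\|_{p,2}\le\mathsf K\|\Delta H_\gamma\|_{\TC}\|u\|_{p,2}$ is $2$ for $p\ge2$. For $1\le p<2$ it is
\[
\mathsf K=2\Big(\sum_{\theta\in S_T}\gamma^{-s\,d(\theta)}\Big)^{1/s},\qquad\frac1s=\frac1p-\frac12.
\]
The same holds if only deterministic controls are admitted.
\end{prop}

\begin{proof}
We take the $L^p$ norm in $t$ in Lemma \ref{lemm:point} and move it inside the integral over $\ell$. For $p\ge2$ we then use the triangle inequality in $L^{p/2}$, and for $p<2$ the subadditivity of $w\mapsto w^{p/2}$. This gives
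\[
\|Y\|_{p,2}\le\|u\|_{p,2}\int_0^\infty\Big(\sum_{\theta\in S_T}m_\theta(\ell)^{r}\Big)^{1/r}d\ell,\qquad r:=\min\{p,2\}.
\]
Since $\sum_\theta\gamma^{2d(\theta)}m_\theta^2\le\sum_\iota\gamma^{2|\iota|}\mu_\iota^2$, Lemma \ref{lemm:trace} applied to $H_\gamma$ gives
\[
\int_0^\infty\Big(\sum_{\theta\in S_T}\gamma^{2d(\theta)}m_\theta(\ell)^2\Big)^{1/2}d\ell\le2\|H_\gamma\|_{\TC}.
\]
The upper bound follows at once for $p\ge2$, and by H\"older's inequality in $\theta$ for $p<2$.

Conversely, suppose the inequality holds with $\mathsf K$ for deterministic controls, and let $F\subset S_T$ be finite. For each $\theta\in F$ choose one shortest word of total delay $\theta$. In \eqref{eq:cascade}, give this word a coefficient $c_\theta$, and set all other coefficients to zero. Take $0\ne u\in C_c(0,\delta)$, with $\delta$ so small that the intervals $(\theta,\theta+\delta)$, $\theta\in F$, are disjoint subsets of $(0,T)$.

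By Lemma \ref{lemm:cascade}, $\E Y_t^2\to\sum_\theta c_\theta^2\,u(t-\theta)^2$ in the iterated limit. The operator $H_\gamma$ is the Hankel operator of the cascade with coefficients $\gamma^{d(\theta)}c_\theta$. We insert \eqref{eq:casctrace} into the assumed inequality and apply Fatou's lemma at each stage of the limit. The result is
\[
\|(c_\theta)\|_{\ell^p(F)}\le\frac{\mathsf K}2\,\|(\gamma^{d(\theta)}c_\theta)\|_{\ell^2(F)}.
\]
The choice $F=\{0\}$ gives $\mathsf K\ge2$. For $p<2$, the choice $c_\theta=\gamma^{-s\,d(\theta)/p}$ gives $\mathsf K\ge2(\sum_{\theta\in F}\gamma^{-s\,d(\theta)})^{1/s}$, and we let $F$ increase to $S_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:sdde}]
Take $\gamma=1$ in Proposition \ref{prop:gamma}.
\end{proof}

For $\gamma>1$ and $p<2$, the constant in Proposition \ref{prop:gamma} is at most $2(1-\gamma^{-s})^{-k/s}$. So solving \eqref{eq:lyap} for the error system with slightly enlarged noise gives a bound that is uniform in the horizon and in the delays.

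\begin{rem}
Initial states $B_{\operatorname{in}}\mathbf w$ with zero history, as in \cite{BR}, can be added by linearity. In \eqref{eq:sdde} they contribute an output of norm $\|\mathcal WB_{\operatorname{in}}\mathbf w\|$ in $L^2(\Omega\times(0,\infty))$, by It\^o's isometry. In \eqref{eq:bild} they contribute at most $e^{\lambda/2}\|\mathcal WB_{\operatorname{in}}\mathbf w\|$ in $L^2$, by the argument for \eqref{eq:word}. Up to isometries, $H$ and $\mathcal WB_{\operatorname{in}}$ are restrictions of the enlarged Hankel operators of \cite{BR}. In particular, \eqref{eq:old2} holds together with its initial-state term. Two systems with independent noises are covered by doubling $k$, which does not change $S_T$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{theo:mom}]
Let $J:=\lceil T/\tau\rceil-1$, so that $J\tau<T\le(J+1)\tau$. By Theorem \ref{theo:sdde}, the upper bound follows once we show that
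\begin{equation}
\label{eq:hyper}
\|Y_t\|_{L^q(\Omega)}\le\mathfrak g_q^J\,\|Y_t\|_{L^2(\Omega)},\qquad t<T.
\end{equation}
By the triangle inequality in $L^{q/2}$, it suffices to treat one component of $Y_t$.

The sharp Khintchine inequality \cite{H} states that $\|\sum a_j\eps_j\|_{L^q}\le\mathfrak g_q(\sum a_j^2)^{1/2}$ for independent random signs $\eps_j$ and $q\ge2$. Apply it to the $n+1$ coefficients $a,b/\sqrt n,\dots,b/\sqrt n$ and let $n\to\infty$. For a standard normal variable $G$ independent of $\eps_1$, we get
\[
\|a+bG\|_{L^q}=\|a\eps_1+bG\|_{L^q}\le\mathfrak g_q\|a+bG\|_{L^2}.
\]
We now use the usual tensorization argument. Let $Q$ be a polynomial in independent Gaussian vectors $G_1,\dots,G_J$ that is affine in each of them, and put $G'=(G_1,\dots,G_{J-1})$. Minkowski's inequality and induction on $J$ give
\[
\|Q\|_{L^q}\le\mathfrak g_q\big\|\|Q\|_{L^2(G_J)}\big\|_{L^q(G')}\le\mathfrak g_q\big\|\|Q\|_{L^q(G')}\big\|_{L^2(G_J)}\le\mathfrak g_q^J\|Q\|_{L^2}.
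\]
By Fatou's lemma this extends to $L^2$ limits of such polynomials.

For deterministic $u$, Picard iteration writes $Y_t$ as a constant plus a finite sum of iterated Wiener integrals with deterministic kernels. Their integration times lie in $(\tau,t)$ and are more than $\tau$ apart. Each of the intervals $(j\tau,(j+1)\tau]$, $1\le j\le J$, therefore contains at most one of them. We split the domains of integration according to these intervals and approximate the kernels by sums of products. This exhibits $Y_t$ as an $L^2$ limit of polynomials as above, where $G_j$ consists of Wiener integrals over the $j$th interval. So \eqref{eq:hyper} holds.

For the lower bound choose $i$ with $\tau_i=\tau$. In \eqref{eq:cascade} take $Y=x_\iota$, where $\iota=(i,\dots,i)$ has length $J$, and let $0\ne u\in C_c(0,T-J\tau)$. Lemma \ref{lemm:cascade} and Fatou's lemma give $\mathfrak g_q^J\|u\|_{L^p}\le\frac12\mathsf K\|u\|_{L^p}$.
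\end{proof}

\section{Applications and Examples}
\label{sec:ex}

\smallsection{Example: \ Geometric Brownian motion with delay}
The impulse response estimate already fails when $H$ has rank one.

\begin{prop}
For every $\tau>0$ and $\mathsf K<\infty$ there is a stable scalar system \eqref{eq:sdde} with the single delay $\tau$, whose flow is exponentially stable in mean square, such that
\[
\int_0^\infty\big(\E|C\Phi(t)B|^2\big)^{1/2}dt>\mathsf K\,\|H\|_{\TC}.
\]
\end{prop}

\begin{proof}
The rescaling \eqref{eq:scale} multiplies the delay by $\Lambda$ and preserves both sides, so we are free to choose $\tau$. For $0<\varrho<1$ consider
\[
dX_t=\big(-\tfrac12X_t+u(t)\big)\,dt+\sqrt\varrho\,X_{t-\tau}\,dW_t,\qquad Y_t=X_t.
\]
This system is stable, and $\mathscr O=\mathscr P=\|H\|_{\TC}=(1-\varrho)^{-1}$. The second moment $m(t):=\E\Phi(t)^2$ solves
\[
m(t)=e^{-t}+\varrho\int_0^te^{-(t-s)}m(s-\tau)\,ds,\qquad\text{so}\qquad m(t)=\sum_{d\ge0}\varrho^dP_d(t-d\tau).
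\]
For $0<a<1$ we have $e^{at}P_d(t)\le(1-a)^{-d}$. Hence $e^{at}m(t)$ is bounded as soon as $\varrho e^{a\tau}<1-a$, which proves exponential stability.

On $(d\tau,(d+1)\tau)$ we keep only the $d$th term of $m$. Since $\int P_d=1$ and $P_d\le(2\pi d)^{-1/2}$, we obtain
\[
\liminf_{\tau\to\infty}\int_0^\infty m^{1/2}\ge\sum_d\varrho^{d/2}\int_0^\infty P_d^{1/2}\ge\sum_d\varrho^{d/2}(2\pi d)^{1/4}.
\]
As $\varrho\to1$, the last sum has order $(1-\varrho)^{-5/4}$, so its ratio to $\|H\|_{\TC}$ tends to infinity.
\end{proof}

\smallsection{Example: \ Commensurate and incommensurate delays}
If $\tau_i=i\tau$ with $\tau>0$, then $\#S_T=\lceil T/\tau\rceil$. If the delays are linearly independent over $\mathbb Q$, then $\#S_T$ counts the lattice points of a simplex, and
\[
\#S_T\sim\frac{T^k}{k!\,\tau_1\cdots\tau_k}\qquad\text{as }T\to\infty.
\]
By Theorem \ref{theo:sdde}, the best constant for $p=1$ grows like $T^{1/2}$ in the first case and like $T^{k/2}$ in the second. The two sets of delays can be arbitrarily close to each other.

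\smallsection{Example: \ Balanced truncation}
Our lower bounds compare a system with one whose output is zero, but the same errors occur in an actual reduction. Take any of the systems constructed above, with Hankel operator $H$ and with $\omega$ as in \eqref{eq:stable}. Adjoin the decoupled equation
\[
z'=-\omega z+2\omega\sigma u_2,\qquad y_2=z,\qquad\sigma>\|H\|,
\]
with its own input and output. The combined system is stable, its Gramians are block diagonal, and its largest Hankel singular value is $\sigma$. Balanced truncation to order one therefore returns the adjoined equation. The output error is the output of the original example, and $\|\Delta H\|_{\TC}=\|H\|_{\TC}$ is the sum of the discarded singular values. Hence the constants in Theorems \ref{theo:det}--\ref{theo:mom} remain the same if the second system is required to be a balanced truncation of the first.

\end{document}
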